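# Stochastic Proximal Methods with Non-vanishing Step Sizes: Error Floor, Dimension Threshold, and Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant step size $\lambda$, the known guarantee for stochastic Douglas-Rachford splitting (SDRS) on convex $L$-Lipschitz losses levels off at $\lambda L^2/2$ for every mini-batch size. We determine how far this floor can be lowered by any method that sees its $N$ sampled losses only through their proximal points, when the guarantee must be uniform in the size of the training set.

First, suppose that all step sizes are at least $\lambda$ and each sample is queried at most $k$ times. The smallest constant $c$ in a dimension-free guarantee $c\lambda L^2+o(1)$ is exactly $1/(4\theta_k^2)$, where $\theta_k\sim k/2$ is Nesterov's sequence. For $k=1$ this is $1/4$, so the floor of SDRS can be halved and no more. Second, in a fixed dimension $d$ and with one query per sample, the worst-case error can be driven to zero if and only if at least $d$ distinct step sizes are available. Finally, for linear models, one fixed step size gives the rate $\mathcal O(1/\sqrt N)$ in every dimension.

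## 1 Introduction

We consider regularized empirical risk minimization (ERM),

$$\underset{w\in\mathbb R^d}{\text{minimize}}\quad \Phi(w)=F(w)+g(w),\qquad F=\frac1n\sum_{i=1}^n f_i,\tag{1}$$

with convex $L$-Lipschitz losses $f_i$, a convex regularizer $g$, and a solution of norm at most $R$.

Stochastic proximal algorithms solve (1) by drawing an index $i$ and evaluating
$$\mathrm{Prox}_{\lambda f_i}(x)=\arg\min_z\ f_i(z)+\frac1{2\lambda}\|z-x\|^2 .$$
Examples are the stochastic proximal point algorithm (Bertsekas, 2011) and SDRS (Salim et al., 2018; Bumin & Huang, 2022). Bumin & Huang (2022, Corollary 2.4 and Theorem 2.7) bound the expected error of SDRS after $T$ iterations with a constant step size by

$$\frac{R^2}{2\lambda T}+\frac{\lambda L^2}{2}.\tag{2}$$

This holds for every $n$, every $d$, and every mini-batch size. The second term does not vanish, although deterministic Douglas-Rachford splitting converges with any fixed step size.

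Such floors have been studied as properties of particular update rules. Pathak & Wainwright (2020) show that averaging proximal points leads to incorrect fixed points. Wang (2026) finds the exact bias of a class of stateless local updates on strongly convex quadratics. The lower bounds that cover all algorithms, such as those of Woodworth et al. (2018), allow arbitrary step sizes and tend to zero as the number of iterations grows. This leaves two questions.

1. Can the floor in (2) be removed by a better use of the same proximal operators, for example through momentum, larger mini-batches, or several queries per sample?
2. If not, can it be removed by combining a few fixed step sizes, as in Richardson-Romberg extrapolation (Dieuleveut et al., 2020)?

We answer both for guarantees that, like (2), are uniform in $n$. For dimension-free guarantees the floor cannot be removed, and we find its optimal constant (Theorem 2.4). In a fixed dimension $d$, with one query per sample, exactly $d$ distinct step sizes are needed to remove it (Theorem 2.7). With fewer, there are two random smooth convex losses whose proximal points have the same distribution at every query, but whose means have different minimizers. To our knowledge, these are the first error floors for the stochastic proximal oracle that hold for all algorithms.

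### 1.1 Stochastic proximal methods

Let $\Lambda\subset(0,\infty)$ be a nonempty set of step sizes. A **$(\Lambda,k,N)$-method** is any measurable, possibly randomized, procedure of the following kind.

- It knows $d,n,L,R$ and $g$, and receives $N$ independent uniform indices $i_1,\dots,i_N$.
- For each $t$, it makes at most $k$ queries $(x,\rho)\mapsto\mathrm{Prox}_{\rho f_{i_t}}(x)$ with $x\in\mathbb R^d$ and $\rho\in\Lambda$. It has no other access to the losses.
- It may order and choose its queries using all earlier answers, and it returns an arbitrary point $\hat w$.

Memory, computation, and operations on $g$ are unrestricted. For instance, $T$ iterations of SDRS with mini-batch size $p$ and step size $\lambda$ form a $(\{\lambda\},1,pT)$-method.

Our hard instances have $n$ much larger than $N$. Some such restriction is necessary: when indices recur, per-sample memory can remove the floor, as in Point-SAGA (Defazio, 2016).

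### 1.2 A method with the smallest floor

Let $\theta_0=0$, and let $\theta_j$ be the positive root of $\theta_j^2-\theta_j=\theta_{j-1}^2$. Define

$$\varepsilon_k=\frac{\lambda L^2}{4\theta_k^2}.$$

Then $\varepsilon_1=\lambda L^2/4$ and $\varepsilon_k\sim\lambda L^2/k^2$. Algorithm 1 attains this floor.

---
**Algorithm 1** Stochastic proximal method with $k$ queries per sample

1. initialize $\tilde w_0=0$ and $\eta=R/(L\sqrt N)$
2. **for** $t=1,\dots,N$ **do**
3. &emsp; $w_t\leftarrow\mathrm{Prox}_{\eta g}(\tilde w_{t-1})$, and $s_0=u_0=0$
4. &emsp; **for** $j=1,\dots,k$ **do**
5. &emsp;&emsp; $y_j\leftarrow(1-1/\theta_j)s_{j-1}+u_{j-1}/\theta_j$
6. &emsp;&emsp; $z_j\leftarrow\mathrm{Prox}_{\lambda f_{i_t}}(w_t+\lambda y_j)$
7. &emsp;&emsp; $s_j\leftarrow y_j-(z_j-w_t)/\lambda$, and $u_j\leftarrow u_{j-1}+2\theta_j(s_j-y_j)$
8. &emsp; $\tilde w_t\leftarrow w_t-\eta s_k$
9. **return** $\hat w=\frac1N\sum_t w_t$

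---

Its ingredients are known. For $k=1$ it is the proximal stochastic gradient method applied to Moreau envelopes. The inner loop is the second accelerated method of Güler (1992), applied to the conjugate of the loss, with the tight analysis of Barré et al. (2023). What is new is that no method can do better, however it pools information across samples.

## 2 Analysis of the Error Floor

We work with the following class of problems.

**Assumption 2.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, $g$ is closed, proper and convex, and $\Phi$ has a minimizer $w_\star$ with $\|w_\star\|\le R$.

The minimax error is
$$\mathcal E_d(\Lambda,k,N)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathrm E\,[\Phi(\hat w)-\Phi(w_\star)],$$
where the supremum is over all $n$ and all instances in $\mathbb R^d$ that satisfy Assumption 2.1.

We use two routine lemmas, proved in Appendix A. The first gives our upper bounds.

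**Lemma 2.2.** *Let $W$ be $\mathbb R^d$ or the ball $\{\|w\|\le R\}$, and let $\iota_W$ be its indicator function. Suppose that for each $w\in W$, fresh samples yield a random vector $s(w)$ with $\|s(w)\|\le B$ and*
$$F(u)\ge F(w)+\langle \mathrm E\,s(w),u-w\rangle-\varepsilon\qquad\text{for all }u\in W.\tag{3}$$
*Set $\eta=R/(B\sqrt T)$, $\tilde w_0=0$, $w_t=\mathrm{Prox}_{\eta(g+\iota_W)}(\tilde w_{t-1})$ and $\tilde w_t=w_t-\eta s(w_t)$. Then the average of $w_1,\dots,w_T$ has expected error at most $\varepsilon+BR/\sqrt T$.*

The second turns indistinguishable distributions into hard finite sums.

**Lemma 2.3.** *Let $P_1,\dots,P_m$ be distributions of convex $L$-Lipschitz functions $f$ with $f(0)$ bounded, and let $g$ be finite and convex. Put $\Phi_l=\mathrm E_{P_l}f+g$ and $G_l=\Phi_l-\inf\Phi_l$. Suppose that:*

*(i) each $\Phi_l$ has a minimizer, and all its minimizers have norm less than $R$;*

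*(ii) $\frac1m\sum_lG_l(w)\ge\gamma>0$ for every $w$;*

*(iii) for every $(\Lambda,k,N)$-method, its $m$ runs on independent draws from $P_1,\dots,P_m$ can be coupled so that all return the same point with probability at least $1-\delta$.*

*Then $\mathcal E_d(\Lambda,k,N)\ge(1-\delta)\gamma$, already for instances with this $g$.*

### 2.1 Generic convex case

**Theorem 2.4.** *Suppose $\Lambda$ has smallest element $\lambda$, and let $k,N\ge1$.*

*(a) In every dimension, Algorithm 1 has expected error at most $\varepsilon_k+LR/\sqrt N$.*

*(b) There is a constant $C$, independent of $N$, such that for $d\ge C\log(2N)$,*
$$\mathcal E_d(\Lambda,k,N)\ \ge\ \frac{\varepsilon_k}{1+2\varepsilon_k/(LR)}.$$
*This holds already for $g=0$.*

*Proof of (a).* Fix an outer iteration and write $f=f_{i_t}$ and $w=w_t$. We have $s_j\in\partial f(z_j)$ and $z_j-w=\lambda(y_j-s_j)$. Let
$$e_j=f(w)-f(z_j)-\langle s_j,w-z_j\rangle ,$$
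and choose $s_\star\in\partial f(w)$. The subgradient inequalities at $w$ and at $z_{j-1}$ give
$$e_j\le\langle s_j-s_\star,z_j-w\rangle,\qquad e_j-e_{j-1}\le\langle s_j-s_{j-1},z_j-w\rangle .$$
Add these with weights $\theta_j$ and $\theta_{j-1}^2$; the second is not needed for $j=1$. Since $\theta_{j-1}^2s_{j-1}=\theta_j^2y_j-\theta_ju_{j-1}$, we obtain
$$\begin{aligned}\theta_j^2e_j-\theta_{j-1}^2e_{j-1}&\le\lambda\theta_j\langle u_{j-1}-s_\star,y_j-s_j\rangle-\lambda\theta_j^2\|y_j-s_j\|^2\\&=\frac\lambda4\left(\|u_{j-1}-s_\star\|^2-\|u_j-s_\star\|^2\right).\end{aligned}$$
Summing gives $e_k\le\varepsilon_k$. Hence $f(u)\ge f(w)+\langle s_k,u-w\rangle-\varepsilon_k$ for all $u$. Average over $i_t$ and apply Lemma 2.2 with $B=L$. □

Part (b) comes from the next proposition. In its construction each loss is the maximum of two pieces. Only the second piece carries the location of the solution, and with high probability every query is answered by the first.

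The chain of affine functions below goes back to Nemirovski & Yudin (1983), and we rotate it at random as in Woodworth & Srebro (2016). The same constant $1/(4\theta_k^2)$ is optimal for minimizing one function with $k$ proximal steps (Jang et al., 2023). That result does not cover a method that averages over an unlimited number of samples.

**Proposition 2.5.** *Let $\Lambda\subset[\lambda,\infty)$, $\mu\ge0$, $0<r<R$ and $\varepsilon>0$, with*
$$\frac{\varepsilon}{\varepsilon_k}+\Big(\frac{2\varepsilon}{Lr}\Big)^2<1.\tag{4}$$
*If $0<\gamma<\varepsilon-\mu r^2/2$, there is a constant $C$, independent of $N$, such that $\mathcal E_d(\Lambda,k,N)\ge\gamma$ for $d\ge C\log(2N)$. This holds already for $g=\frac\mu2\|\cdot\|^2$.*

*Proof.* Write $w=(x,y)\in\mathbb R^m\times\mathbb R^D$, where $m$ is large enough that
$$\gamma':=\varepsilon(1-1/m)-\mu r^2/2>\gamma.$$

**Step 1: the losses.** For a small $\tau\in(0,1)$, define $b_1>\dots>b_{k+1}$ and $a_j>0$ by
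$$b_{k+1}=\varepsilon,\qquad b_{j+1}=\Big(1-\frac1{2\theta_j}\Big)b_j,\qquad a_j^2=(1-\tau)\lambda(b_j-b_{j+1}).$$
Each sample has its own uniformly random orthonormal frame $v_1,\dots,v_k$ in $\mathbb R^D$. Put
$$\chi_j(s)=b_j-a_j\langle v_j,s\rangle,\qquad s^*=\sum_{j=1}^k\frac{b_j}{a_j}v_j,\qquad S=\|s^*\|.$$
Then $\chi_j(s^*)=0$ for all $j$. The recursions for $b_j$ and $\theta_j$ give
$$\frac{b_j^2}{b_j-b_{j+1}}=2\theta_jb_j=4\theta_j^2b_{j+1}-4\theta_{j-1}^2b_j .$$
Summing over $j$ yields $S^2=L^2\varepsilon/((1-\tau)\varepsilon_k)$. By (4), we can fix $\tau$ so that $S^2+4\varepsilon^2/r^2\le L^2$.

Let $\mathcal B=\{s:\|s\|\le S\}$, and define
$$\psi_j=\max\{\varepsilon,\chi_1,\dots,\chi_j\},\qquad \phi_j(y)=\max_{s\in\mathcal B}\ \langle s,y\rangle-\psi_j(s).$$
The function $\phi_j$ is convex and $S$-Lipschitz, and it depends only on $v_1,\dots,v_j$. Also $\phi_k(0)=-\varepsilon$.

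Let $Q=\mathrm{conv}\{r\mathbf e_1,\dots,r\mathbf e_m\}\subset\mathbb R^m$, and set
$$H(x)=\frac{2\varepsilon}r\,\mathrm{dist}(x,Q),\qquad h_l(x)=\frac\varepsilon r\big(\mathrm{dist}(x,Q)-x_l\big).$$
If $\bar x$ is the projection of $x$ onto $Q$, then $|x_l-\bar x_l|\le\mathrm{dist}(x,Q)$. Therefore
$$-\varepsilon\bar x_l/r\le h_l(x)\le H(x).\tag{5}$$
Let $P_l$ be the distribution of the convex $L$-Lipschitz function
$$f^l(x,y)=\max\big\{H(x)+\phi_k(y),\ \ h_l(x)+\langle s^*,y\rangle\big\}.$$

**Step 2: no point is good for all $l$.** Since $\mathrm E s^*=0$, we have $\mathrm Ef^l(x,y)\ge h_l(x)\ge-\varepsilon$, with equality at $(r\mathbf e_l,0)$. Thus $\inf\Phi_l\le-\varepsilon+\mu r^2/2$. By (5), $\sum_lh_l\ge-\varepsilon$. Condition (ii) of Lemma 2.3 therefore holds with $\gamma'$.

We next check (i). If $\mu>0$, the minimizer of $\Phi_l$ has norm at most $r$, because $(r\mathbf e_l,0)$ minimizes $\mathrm Ef^l$.

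Suppose $\mu=0$. The set $\{s\in\mathcal B:\psi_k(s)=\varepsilon\}$ contains every point of $\mathcal B$ near $s^*$, so it has nonempty interior. Hence $\phi_k(y)+\phi_k(-y)>-2\varepsilon$ for $y\ne0$. By the symmetry of the frame, $\mathrm E\phi_k(y)>-\varepsilon$. Since $\mathrm Ef^l\ge H+\mathrm E\phi_k$, every minimizer lies in $Q\times\{0\}$ and has norm at most $r$.

**Step 3: the $j$-th query reveals only $\phi_j$.** Let $a=\max_ja_j$. Choose $\kappa\in(0,1)$ so small that $\beta=\kappa(S+a/\lambda)$ satisfies
$$2a\beta<\tau\min_j(b_j-b_{j+1}).\tag{6}$$
We claim that if $\rho\ge\lambda$ and
$$|\langle v_i,y\rangle|\le\kappa\|y\|\qquad\text{for } i=j,\dots,k,\tag{7}$$
then, for all $x$ and $l$,
$$\mathrm{Prox}_{\rho f^l}(x,y)=\big(\mathrm{Prox}_{\rho H}(x),\ \mathrm{Prox}_{\rho\phi_j}(y)\big).\tag{8}$$

Let $z=\mathrm{Prox}_{\rho\phi_j}(y)$ and $s=(y-z)/\rho$. Then $s\in\partial\phi_j(z)$, or equivalently $z\in\partial(\psi_j+\iota_{\mathcal B})(s)$. Thus there are $\nu\ge0$ and $\alpha_i\ge0$ with $\sum_i\alpha_i\le1$ such that
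$$(\rho+\nu)s=y+\sum_{i\le j}\alpha_ia_iv_i.$$
Since $\|s\|\le S$, this gives $\|y\|/(\rho+\nu)\le S+a/\lambda$, however large the query is. By (7), we get $\langle v_j,s\rangle\le a_j/\lambda+\beta$ and $|\langle v_i,s\rangle|\le\beta$ for $i>j$. Consequently,
$$\chi_j(s)\ge b_{j+1}+\tau(b_j-b_{j+1})-a\beta,\qquad \chi_i(s)\le b_{j+1}+a\beta\quad(i>j).$$
By (6), $\chi_j(s)$ is strictly larger than $\varepsilon$ and than every $\chi_i(s)$ with $i>j$. So the three functions $\psi_j$, $\psi_k$ and $\chi:=\max_{i\le k}\chi_i$ agree near $s$.

Subdifferentials of convex functions are determined locally. Hence $z\in\partial(\psi_k+\iota_{\mathcal B})(s)$, which gives
$$z=\mathrm{Prox}_{\rho\phi_k}(y),\qquad \phi_k(z)=\langle s,z\rangle-\chi(s).$$
Likewise $z\in\partial(\chi+\iota_{\mathcal B})(s)$, so $0=\chi(s^*)\ge\chi(s)+\langle z,s^*-s\rangle$. Together these give $\langle s^*,z\rangle\le\phi_k(z)$.

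By (5), $f^l$ therefore equals $H+\phi_k$ at the proximal point of $H+\phi_k$. Since $f^l\ge H+\phi_k$ everywhere, that point is also the proximal point of $f^l$. This proves (8).

**Step 4: the coupling.** Consider an ideal run in which the $j$-th query to each sample is answered by the right-hand side of (8). This run does not depend on $l$.

In the ideal run, the $j$-th query to a sample is determined by that sample's $v_1,\dots,v_{j-1}$, the other frames, and the method's randomness. Given these, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $D-j+1$.

A uniform unit vector $v\in\mathbb R^q$ satisfies $\Pr(|v_1|>\kappa)\le2e^{-q\kappa^2/2}$ (Ball, 1997, Lemma 2.2). Hence (7) holds at every query, except with probability at most
$$\delta=2Nk^2e^{-(D-k)\kappa^2/2}.$$
When it holds, induction on the queries and (8) show that all $m$ real runs, using the same frames and randomness, coincide with the ideal run. This is condition (iii).

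Neither $m$ nor $\kappa$ depends on $N$. So $d=m+D\ge C\log(2N)$ ensures $(1-\delta)\gamma'\ge\gamma$, and Lemma 2.3 completes the proof. □

*Proof of Theorem 2.4(b).* Let $\gamma$ be the claimed bound. The positive numbers $\gamma/\varepsilon_k$ and $2\gamma/(LR)$ sum to one, so (4) holds at $(\varepsilon,r)=(\gamma,R)$. It therefore holds for some $\varepsilon>\gamma$ and $r<R$. Apply Proposition 2.5 with $\mu=0$. □

**Remarks.** The denominator in (b) is $1+\lambda L/(2\theta_k^2R)$, which tends to one as $\lambda L/R\to0$. Thus a guarantee $c\lambda L^2+o(1)$ as $N\to\infty$, uniform in $n$ and $d$, is achievable for all $\lambda,L,R$ if and only if $c\ge1/(4\theta_k^2)$.

For single-sample SDRS, the constant $1/2$ in the second term of (2) is tight (Appendix A.3). Its floor is therefore exactly twice the best possible with one query per sample.

### 2.2 Strongly convex case

For a $\mu$-strongly convex regularizer, the constant-step bound of Bumin & Huang (2022, Proposition 2.5) has floor $(1+\lambda\mu)\lambda L^2/2$. As $\lambda\mu\to0$, the best possible constant is the same as in the convex case.

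**Corollary 2.6.** *Let $\Lambda\subset[\lambda,\infty)$, $0<2\lambda\mu<\theta_k^2$ and $R\ge L/\mu$. There is a constant $C$, independent of $N$, such that for $d\ge C\log(2N)$, every $(\Lambda,k,N)$-method has worst-case error at least*
$$\varepsilon_k\left(1-\frac{\sqrt{2\lambda\mu}}{\theta_k}\right)$$
*on instances with $g=\frac\mu2\|\cdot\|^2$.*

*Proof.* Put $t=\sqrt{\lambda\mu/2}/\theta_k<1/2$ and $r=t^{3/2}L/\mu<R$. Then $\varepsilon_k=t^2L^2/(2\mu)$, so $(2\varepsilon_k/(Lr))^2=t$ and $\mu r^2/2=t\varepsilon_k$. Inequality (4) holds at $\varepsilon=(1-t)\varepsilon_k$, and hence for a slightly larger $\varepsilon$. Proposition 2.5 applies with $\gamma=(1-2t)\varepsilon_k$. □

### 2.3 Fixed dimension: how many step sizes are needed

The dimension in Theorem 2.4 grows with $N$. We now fix $d$ and let $N\to\infty$. Whether a floor remains then depends only on the number of available step sizes.

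**Theorem 2.7.** *For every $d\ge1$ and $L,R>0$,*
$$\lim_{N\to\infty}\mathcal E_d(\Lambda,1,N)=0\quad\Longleftrightarrow\quad|\Lambda|\ge d.$$
*If $|\Lambda|<d$ and $\lambda=\min\Lambda$, then for all $N$,*
$$\mathcal E_d(\Lambda,1,N)\ge c\min\{\lambda L^2,\ R^2/\lambda\},$$
*where $c>0$ depends only on $d$ and the set $\Lambda/\lambda$. This lower bound holds already for $g=0$ and infinitely differentiable losses.*

Both directions rest on one identity. Let $\Theta_\rho f$ be the image of Lebesgue measure under the map $x\mapsto(z,(x-z)/\rho)$, where $z=\mathrm{Prox}_{\rho f}(x)$. For smooth convex $f$, the substitution $x=z+\rho\nabla f(z)$ gives

$$\int\varphi\,d\Theta_\rho f=\int\varphi(z,\nabla f(z))\,\det\!\big(I+\rho\nabla^2f(z)\big)\,dz.\tag{9}$$

The right-hand side is a polynomial in $\rho$ of degree at most $d$. This is the Steiner formula for Hessian measures (Colesanti & Hug, 2000).

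*Proof of the lower bound.* Enlarge $\Lambda$, if necessary, to $d-1$ distinct values $\lambda_1,\dots,\lambda_{d-1}$. We first construct an example with some finite Lipschitz constant and then rescale it.

**Step 1: building blocks.** Let $q_0(z)=\int_0^{\|z\|}\vartheta(t)\,dt$, where $\vartheta$ is smooth and bounded, $\vartheta'>0$, and $\vartheta(t)=t$ on $[0,1]$. Let $u$ be a smooth function supported in the unit ball, with $\|\nabla^2u\|\le1/(2d)$ and with $\nabla^2u(0)$ a nonzero multiple of $I$. The functions
$$q_l=q_0+lu,\qquad l=0,\dots,d,$$
are smooth, strictly convex and Lipschitz, and they agree outside the unit ball. By (9),
$$A_{il}=\Theta_{\lambda_i}q_l-\Theta_{\lambda_i}q_0\qquad(1\le i\le d-1,\ \ 1\le l\le d)$$
is a compactly supported finite signed measure on $\mathbb R^{2d}$.

Such measures form a commutative ring under convolution, so determinants make sense. Let $\omega_1,\dots,\omega_d$ be the signed maximal minors of the $(d-1)\times d$ matrix $A$, so that
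$$\sum_lX_l*\omega_l=\det\begin{pmatrix}X\\A\end{pmatrix}$$
for every row $X$. A determinant with a repeated row vanishes. Therefore
$$\sum_lA_{il}*\omega_l=0\qquad(i=1,\dots,d-1).\tag{10}$$

**Step 2: a determinant that does not vanish.** Let a bar denote the marginal on the first $d$ coordinates. Taking this marginal preserves sums and convolutions. We claim that
$$U:=\sum_l(lu)*\bar\omega_l$$
is not identically zero.

Write $\det(I+t\nabla^2u)=1+\sum_{j=1}^dt^j\sigma_j$. Each $\sigma_j$ is smooth and compactly supported, and $\sigma_j(0)\ne0$. Put $r_i=\lambda_i/(1+\lambda_i)$. Since $\nabla^2q_0=I$ on the unit ball, (9) shows that $\bar A_{il}$ has density
$$(1+\lambda_i)^d\sum_{j=1}^dr_i^{\,j}\,l^j\,\sigma_j .$$
The function $U$ is the determinant of the matrix with first row $(lu)_l$ and remaining rows $\bar A$. This matrix factors as $YV$, where $V_{jl}=l^j$. The first row of $Y$ is $(u,0,\dots,0)$, and its other entries are $(1+\lambda_i)^dr_i^{\,j}\sigma_j$. Hence
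$$U=\det V\cdot\prod_i(1+\lambda_i)^d\cdot\det\big(r_i^{\,j}\big)_{\substack{1\le i\le d-1\\2\le j\le d}}\cdot\ u*\sigma_2*\dots*\sigma_d .$$
Both scalar determinants are nonzero multiples of Vandermonde determinants with distinct nodes. The Fourier transforms of $u,\sigma_2,\dots,\sigma_d$ are nonzero entire functions, so their product is nonzero. This proves the claim. Since $U$ has compact support, it is also nonconstant.

**Step 3: two losses with identical oracles.** For $a,b\in\mathbb R^d$, let $f^{a,b}(z)=f(z-a)+\langle b,z\rangle$. By (9), $\Theta_\rho f^{a,b}$ is the translate of $\Theta_\rho f$ by $(a,b)$.

Let $Z=\sum_l|\omega_l|(\mathbb R^{2d})$, which is positive by Step 2. Draw $(l,a,b)$ from the probability measure $|\omega_l|(da,db)/Z$, and set
$$(f^+,f^-)=\begin{cases}(q_l^{a,b},\,q_0^{a,b})&\text{if }\frac{d\omega_l}{d|\omega_l|}(a,b)=1,\\[2pt](q_0^{a,b},\,q_l^{a,b})&\text{otherwise.}\end{cases}$$
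The shifts $(a,b)$ are bounded. These losses therefore share a Lipschitz constant and have bounded values at the origin. By (10),
$$\mathrm E\,\Theta_{\lambda_i}f^+=\mathrm E\,\Theta_{\lambda_i}f^-\quad\text{for all }i,\qquad\text{whereas}\qquad \mathrm Ef^+-\mathrm Ef^-=U/Z.$$
Test the first identity against $\varphi(z,s)=\varphi_1(z+\lambda_is)\varphi_2(z)$, with $\varphi_1,\varphi_2$ continuous and compactly supported. It follows that
$$\mathrm E\,\varphi_2(\mathrm{Prox}_{\lambda_if^+}(x))=\mathrm E\,\varphi_2(\mathrm{Prox}_{\lambda_if^-}(x))$$
for almost every $x$. Both sides are continuous in $x$, so they agree for every $x$.

Each query uses a fresh sample. Given the past, its answer therefore has the same distribution under $f^+$ and $f^-$. So does the output of any method, and condition (iii) of Lemma 2.3 holds with $\delta=0$.

**Step 4: separating the minimizers.** Choose $z_0$ with $\nabla U(z_0)\ne0$, and subtract the linear function $\langle\nabla\mathrm Ef^+(z_0),\cdot\rangle$ from every loss. This only translates the queries, so the two oracles remain identical.

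Now $z_0$ is the unique minimizer of the strictly convex function $\mathrm Ef^+$, which is therefore coercive. The function $\mathrm Ef^-=\mathrm Ef^+-U/Z$ is also coercive, and $z_0$ does not minimize it. The average of the two optimality gaps is thus continuous, coercive and everywhere positive. It is bounded below by some $\gamma_0>0$.

Finally, carry out this construction for the step sizes $\Lambda/\lambda$. Let $L_0$ be the resulting Lipschitz constant, and let $R_0$ exceed the norms of both minimizers. Replace every loss $f$ by
$$\tilde f=\frac{\alpha^2}{\lambda}f(\cdot/\alpha),\qquad \alpha=\min\{\lambda L/L_0,\ R/R_0\}.$$
Then $\mathrm{Prox}_{\rho\tilde f}(x)=\alpha\,\mathrm{Prox}_{(\rho/\lambda)f}(x/\alpha)$, so the oracles agree for all $\rho\in\Lambda$. The new losses are $L$-Lipschitz, and both minimizers have norm less than $R$. Lemma 2.3 gives the lower bound $\alpha^2\gamma_0/\lambda$. □

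*Proof of convergence when $|\Lambda|\ge d$.* Take distinct $\lambda_1,\dots,\lambda_d\in\Lambda$. Choose $c_1,\dots,c_d$ with $\sum_ic_i\lambda_i=1$ and $\sum_ic_i\lambda_i^j=0$ for $2\le j\le d$.

Let $\varphi\in C_c^\infty(\mathbb R^d)$ have integral zero. The coefficient of $\rho$ in $\det(I+\rho\nabla^2f)$ is the Laplacian $\Delta f$. Thus (9) and integration by parts give
$$\sum_ic_i\int\varphi(\mathrm{Prox}_{\lambda_if}(x))\,dx=\int f\,\Delta\varphi.\tag{11}$$
This extends to every convex $L$-Lipschitz $f$ by mollification. Indeed, the mollified functions converge uniformly, so their proximal points converge. The bound $\|\mathrm{Prox}_{\rho f}(x)-x\|\le\rho L$ confines all the integrals to one compact set.

Let $K$ be a smooth radial probability density supported in the unit ball, and put $K_t=t^{-d}K(\cdot/t)$. For $0<\delta<M$, let $\Gamma$ be the convolution of $K_\delta-K_M$ with the fundamental solution of the Laplacian. Then $\Gamma$ is smooth and $\Delta\Gamma=K_\delta-K_M$. By the mean value property, $\Gamma$ vanishes outside the ball of radius $M$. Applying (11) to the components of $z\mapsto(\nabla\Gamma)(w-z)$ gives
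$$\sum_ic_i\int\nabla\Gamma\big(w-\mathrm{Prox}_{\lambda_if}(x)\big)\,dx=\nabla(f*K_\delta)(w)-\nabla(f*K_M)(w).\tag{12}$$

The integrands vanish outside the ball $\mathcal D$ with center $w$ and radius $M+L\max_i\lambda_i$. Draw $X$ uniformly from $\mathcal D$, draw $X'$ with density $K_M(\cdot-w)$, and take fresh sampled losses $f^{(0)},\dots,f^{(d)}$. With one query to each, form
$$s(w)=\mathrm{vol}(\mathcal D)\sum_{i=1}^dc_i\nabla\Gamma\big(w-\mathrm{Prox}_{\lambda_if^{(i)}}(X)\big)+\frac{X'-\mathrm{Prox}_{\lambda_1f^{(0)}}(X')}{\lambda_1}.$$
This vector is bounded by a constant that does not depend on $w$ or on the instance.

Let $\bar F$ be the average of the Moreau envelopes of the $f_i$ with parameter $\lambda_1$. The last term of $s(w)$ has mean $\nabla(\bar F*K_M)(w)$. Since $0\le F-\bar F\le\lambda_1L^2/2$, (12) yields
$$\|\mathrm Es(w)-\nabla(F*K_\delta)(w)\|=\|((\bar F-F)*\nabla K_M)(w)\|\le\frac{\lambda_1L^2\|\nabla K\|_{L^1}}{2M}.$$
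Moreover, $F*K_\delta$ is convex and lies between $F$ and $F+L\delta$. Hence (3) holds on the ball of radius $R$ with
$$\varepsilon=L\delta+R\lambda_1L^2\|\nabla K\|_{L^1}/M.$$
Apply Lemma 2.2 with $T=\lfloor N/(d+1)\rfloor$. Let $N\to\infty$, and then let $\delta\to0$ and $M\to\infty$. □

**Remarks.** Already in the plane, no method with one fixed step size and one query per sample converges uniformly in $n$. This covers every mini-batch size and every way of processing the iterates of SDRS.

The positive half of the theorem is not an efficiency claim. By Theorem 2.4(b), when all step sizes are at least $\lambda$, going below the bound stated there requires $e^{\Omega(d)}$ samples.

## 3 Removing the Floor for Linear Models

The losses with inexpensive proximal operators in Bumin & Huang (2022, §3) are scalar functions of one linear form. For Lipschitz losses of this kind, such as the hinge, logistic and absolute error losses, the floor can be removed.

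**Proposition 3.1.** *Suppose Assumption 2.1 holds and $f_i(w)=\ell_i(x_i^\top w)$, where $\ell_i$ and $x_i$ need not be known. For every $\lambda>0$, there is a $(\{\lambda\},1,N)$-method with expected error at most $\sqrt{2\pi e}\,LR/\sqrt N$.*

*Proof.* Consider a sampled loss $f(w)=\ell(x^\top w)$, normalized so that $\|x\|=1$ and $\ell$ is $L$-Lipschitz. Draw $\xi\sim\mathcal N(0,L^2I)$, and compute
$$v=\frac{w+\lambda\xi-\mathrm{Prox}_{\lambda f}(w+\lambda\xi)}{\lambda}.$$
Let $\varphi$ be the density of $\mathcal N(0,L^2)$, and set
$$s(w)=\begin{cases}\dfrac{v/\|v\|}{\varphi(v^\top\xi/\|v\|)}&\text{if }0<v^\top\xi\le\|v\|^2,\\[6pt]0&\text{otherwise.}\end{cases}$$
Write $\zeta=x^\top\xi$ and $\partial\ell(x^\top w)=[\alpha_-,\alpha_+]$. The optimality condition gives $v=\alpha x$, where $\alpha\in\partial\ell(x^\top w+\lambda(\zeta-\alpha))$.

By monotonicity of $\partial\ell$, we have $\zeta>\alpha$ exactly when $\zeta>\alpha_+$, and $\zeta<\alpha$ exactly when $\zeta<\alpha_-$. The first case in the definition of $s(w)$ therefore occurs exactly when $\zeta\in(0,\alpha_+]$ or $\zeta\in[\alpha_-,0)$. In that case $s(w)=\mathrm{sign}(\zeta)\,x/\varphi(\zeta)$ and $|\zeta|\le L$. Thus $\|s(w)\|\le\sqrt{2\pi e}\,L$, and
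$$\mathrm E_\xi\, s(w)=\big(\max\{\alpha_+,0\}+\min\{\alpha_-,0\}\big)x\in\partial f(w).$$
Lemma 2.2 applies with $\varepsilon=0$. □

## 4 Conclusion

For guarantees uniform in $n$ and $d$, the constant-step floor of SDRS can be improved by exactly a factor of two with one query per sample. With $k$ queries, its optimal constant is $1/(4\theta_k^2)$. In a fixed dimension $d$, one-query methods can remove the floor exactly when $d$ step sizes are available. We have not determined the fixed-dimension threshold for $k\ge2$, or the optimal convergence rate when $|\Lambda|\ge d$.

## References

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

M. Barré, A. Taylor, and F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. *Mathematical Programming*, 2023.

D. Bertsekas. Incremental proximal methods for large scale convex optimization. *Mathematical Programming*, 2011.

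A. Bumin and K. Huang. Stochastic Douglas-Rachford splitting for regularized empirical risk minimization: Convergence, mini-batch, and implementation. *Transactions on Machine Learning Research*, 2022.

A. Colesanti and D. Hug. Steiner type formulae and weighted measures of singularities for semi-convex functions. *Transactions of the AMS*, 2000.

A. Defazio. A simple practical accelerated method for finite sums. *NeurIPS*, 2016.

A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.

O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 1992.

U. Jang, S. Das Gupta, and E. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.

J. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.

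A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

R. Pathak and M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.

A. Salim, P. Bianchi, and W. Hachem. A constant step stochastic Douglas-Rachford algorithm with application to non separable regularizations. arXiv:1804.00934, 2018.

M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

## A Remaining Proofs

### A.1 Proof of Lemma 2.2

The optimality condition for $w_t$ gives
$$2\eta\big(g(w_t)-g(w_\star)\big)\le\|\tilde w_{t-1}-w_\star\|^2-\|w_t-w_\star\|^2 .$$
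Expanding $\|\tilde w_t-w_\star\|^2$ gives
$$2\eta\langle s(w_t),w_t-w_\star\rangle\le\|w_t-w_\star\|^2-\|\tilde w_t-w_\star\|^2+\eta^2B^2 .$$
Add these, take expectations, and use (3) with $u=w_\star$. Summing over $t$ and applying Jensen's inequality bounds the error by
$$\varepsilon+\frac{R^2}{2\eta T}+\frac{\eta B^2}{2}=\varepsilon+\frac{BR}{\sqrt T}.\qquad\square$$

### A.2 Proof of Lemma 2.3

Put $M=m\gamma$. Since each $G_l$ is nonnegative, (ii) remains true with $\min\{G_l,M\}$ in place of $G_l$.

Fix $l$ and draw $f_1,f_2,\dots$ independently from $P_l$. Let $\Phi_{l,n}$ be the objective (1) formed from the first $n$ draws. The strong law on a countable dense set, together with the common Lipschitz constant, shows that almost surely $\Phi_{l,n}\to\Phi_l$ uniformly on compact sets.

By (i), $G_l$ has a positive minimum on the sphere of radius $R$. It is also coercive, so it exceeds $M+1$ on and outside some larger sphere. By convexity, almost surely and for all large $n$, the function $\Phi_{l,n}$ has a minimizer in the ball of radius $R$, and its optimality gap $G_{l,n}$ exceeds $M$ outside the larger sphere.

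Define
$$D_{l,n}=\sup_w\big|\min\{G_{l,n}(w),M\}-\min\{G_l(w),M\}\big|$$
when the instance satisfies Assumption 2.1, and $D_{l,n}=M$ otherwise. Then $D_{l,n}\to0$ almost surely, and hence in expectation. The worst-case error of any method is at least
$$\mathrm E\min\{G_l(\hat w),M\}-\mathrm ED_{l,n},$$
where $\hat w$ is its output on this random instance.

The $N$ indices are distinct with probability at least $1-N^2/n$. Given distinct indices, the sampled losses are independent draws from $P_l$. Averaging over $l$ and using (ii) and (iii), the worst-case error is at least
$$\Big(1-\frac{N^2}n\Big)(1-\delta)\gamma-\frac1m\sum_l\mathrm ED_{l,n}.$$
Let $n\to\infty$. □

### A.3 The floor in (2) is tight for SDRS

This is the queueing calculation of Kingman (1962). Take $d=1$, $f_1(w)=Lw$, $f_2(w)=-Lw$, and $g(w)=\beta w+\iota_{[0,\infty)}(w)$ with $0<\beta<L$. Started at zero, single-sample SDRS becomes
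$$w_{t+1}=\max\{w_t-\lambda\beta\pm\lambda L,\ 0\},$$
with independent fair signs. This reflected walk has bounded increments and negative drift, so its second moments are bounded.

Let $U_t\in[0,\lambda(L+\beta)]$ be the amount added by the reflection. Since $U_tw_{t+1}=0$,
$$\mathrm Ew_{t+1}-\mathrm EU_t=\mathrm Ew_t-\lambda\beta,$$
$$\mathrm Ew_{t+1}^2+\mathrm EU_t^2=\mathrm Ew_t^2-2\lambda\beta\,\mathrm Ew_t+\lambda^2(L^2+\beta^2).$$
By the first identity, the time average of $\mathrm EU_t$ tends to $\lambda\beta$. The time average of $\mathrm EU_t^2$ is therefore asymptotically at most $\lambda^2\beta(L+\beta)$. The error of the averaged iterate $\hat w$ is $\beta\hat w$, and the second identity gives
$$\liminf_{T\to\infty}\beta\,\mathrm E\hat w\ge\frac{\lambda L(L-\beta)}2 .$$
Letting $\beta\to0$ gives $\lambda L^2/2$. □
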